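# Identifying ancestral mixtures by further mutation

Claude

*Autonomous unpublished manuscript*

## SUMMARY

This article gives a short proof of the identifiability theorem of Chen and Lindsay (2006): in the ancestral mixture model for binary sequences, an arbitrary mixing distribution is identifiable when the mutation probability $p$ is fixed in $[0,1/2)$. The proof lets the sequences mutate once more. Two mixtures that agree at rate $p$ then agree at every rate between $p$ and $1-p$. Their densities are polynomials in the rate, so they also agree at rate zero, where they are the mixing distributions themselves. No moments, matrices, inversion formula or induction on the sequence length are needed.

*Some key words:* Ancestral mixture model; Extrapolation; Identifiability; Mutation kernel.

## 1. INTRODUCTION

A mixture model can describe the hidden structure of a population only if that structure is determined by the distribution of the data. Chen and Lindsay (2006) build trees from binary sequences, such as single nucleotide polymorphism data, by regarding each sequence as a mutated copy of a random ancestor. Their method rests on their Proposition 3, which says that the distribution of the ancestor is identifiable for any fixed mutation probability below $1/2$.

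In earlier literature there are two main routes to this fact. Chen and Lindsay use moments, and their calculation amounts to the Fourier diagonalization of the noise operator (O'Donnell, 2014). The shortest earlier route that we know comes from randomized response surveys. There the transition matrix is written as a Kronecker product of one-site matrices and inverted factor by factor (Bourke, 1982; Vinterbo, 2018, Theorems 4.1 and 4.4). Both routes work out how to undo the mutation.

In this article we add mutation instead. The proof needs only the probability that a site changes over two rounds, and the fact that a nonzero polynomial in one variable has finitely many roots.

Adding noise and extrapolating back to none is an established idea. It is the simulation-extrapolation method of Cook and Stefanski (1994), which Küchenhoff et al. (2006) adapted to misclassified discrete data, and it reappears in quantum computing (Temme et al., 2017). The same pattern underlies the familiar proof of backward uniqueness for the heat equation by analyticity in time. The two-round rule is also standard, and Chen and Lindsay use it to show that their models are nested. Our contribution is the observation that these ideas together give a complete proof of the identifiability theorem. We have not seen the theorem proved in this way.

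The model is set out in section 2. The proof is given in section 3, followed by a consequence for an unknown mutation probability. In section 4 it is compared with the earlier proofs.

## 2. THE MODEL AND ITS DENSITY

### 2.1 The mutation kernel

Fix a length $L\geq 1$. The coordinates of a sequence in $\{0,1\}^L$ are called *sites*. To *mutate a sequence at rate* $q\in[0,1]$ is to flip each site with probability $q$, the flips being independent of one another and of all that came before. If $D(\mathbf{x},\mu)$ counts the sites where $\mathbf{x}$ and $\mu$ differ, then $\mu$ mutates into $\mathbf{x}$ with probability

$$q^{D(\mathbf{x},\mu)}(1-q)^{L-D(\mathbf{x},\mu)},$$

where $0^0=1$.

### 2.2 Ancestral mixtures

Let $\mathcal{P}$ be the class of all probability distributions on $\{0,1\}^L$. Draw an ancestor from $\mathbf{Q}\in\mathcal{P}$ and mutate it at rate $q$. The distribution of the result is the *ancestral mixture* $A(\mathbf{Q},q)$, with density

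$$f(\mathbf{x};\mathbf{Q},q)=\sum_{\mu\in\{0,1\}^L}\mathbf{Q}(\mu)\,q^{D(\mathbf{x},\mu)}(1-q)^{L-D(\mathbf{x},\mu)}. \tag{1}$$

At rate zero nothing is flipped, so $A(\mathbf{Q},0)=\mathbf{Q}$. These definitions are all that the next section requires.

## 3. IDENTIFIABILITY BY FURTHER MUTATION

### 3.1 Fixed mutation probability

The following is Proposition 3 of Chen and Lindsay (2006). It places no restriction on the number of ancestors.

**Proposition 1.** *Fix $p\in[0,1/2)$. If $\mathbf{Q}_1,\mathbf{Q}_2\in\mathcal{P}$ satisfy $A(\mathbf{Q}_1,p)=A(\mathbf{Q}_2,p)$, then $\mathbf{Q}_1=\mathbf{Q}_2$. At $p=1/2$ the mixing distribution is not identifiable.*

*Proof*: Mutate a draw from the common distribution once more, at any rate $r\in[0,1]$. A site now differs from the ancestor when it was flipped in exactly one of the two rounds, and this happens, independently of the ancestor and of the other sites, with probability

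$$q=p(1-r)+(1-p)r. \tag{2}$$

Hence, for each $\mathbf{x}$,

$$f(\mathbf{x};\mathbf{Q}_1,q)=f(\mathbf{x};\mathbf{Q}_2,q)\qquad\text{for all } q\in[p,1-p].$$

By (1) both sides are polynomials in $q$, and since $p<1-p$ they agree at infinitely many points, so they are identical. Setting $q=0$ gives $\mathbf{Q}_1(\mathbf{x})=\mathbf{Q}_2(\mathbf{x})$.

At $p=1/2$, equation (1) gives $f(\mathbf{x};\mathbf{Q},1/2)=2^{-L}$ for every $\mathbf{Q}$. □

This completes the proof of the theorem. We turn next to the case where $p$ is also a parameter.

### 3.2 Unknown mutation probability

Chen and Lindsay state without proof that $\mathbf{Q}$ and $p$ are jointly identifiable when the number of support points is fixed below $2^L$. This follows from Proposition 1, and the number need not be fixed.

**Proposition 2.** *The pair $(\mathbf{Q},p)$ is identifiable in the class of pairs for which $p\in[0,1/2)$ and $\mathbf{Q}$ has fewer than $2^L$ support points.*

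*Proof*: Suppose that $A(\mathbf{Q}_1,p_1)=A(\mathbf{Q}_2,p_2)$ for two such pairs, labelled so that $p_1\leq p_2$. Put

$$r=\frac{p_2-p_1}{1-2p_1}\in[0,1/2).$$

By the rule (2), a round at rate $r$ followed by a round at rate $p_1$ is a round at rate $p_1+(1-2p_1)r=p_2$. Therefore

$$A(\mathbf{Q}_1,p_1)=A(\mathbf{Q}_2,p_2)=A\big(A(\mathbf{Q}_2,r),\,p_1\big),$$

and Proposition 1 gives $\mathbf{Q}_1=A(\mathbf{Q}_2,r)$. If $r$ were positive, then by (1) $\mathbf{Q}_1$ would put positive mass on all $2^L$ sequences. So $r=0$, which gives $p_1=p_2$ and $\mathbf{Q}_1=\mathbf{Q}_2$. □

With one support point this is the identifiability of the single ancestor model, Proposition 2 of Chen and Lindsay (2006).

## 4. DISCUSSION

We have shown that, for fixed $p<1/2$, agreement at rate $p$ spreads to an interval of rates and from there to rate zero. The argument also explains the exception at $p=1/2$, where the interval $[p,1-p]$ shrinks to a point.

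The moment proof recodes the sites as $\pm1$ and introduces the $2^L$ product moments. It then shows that mutation multiplies each moment by a power of $1-2p$. Finally it appeals to the fact, which Chen and Lindsay take from Settimi and Smith (2000), that these moments determine the distribution. None of these steps occurs in section 3.1.

The Kronecker proof identifies the $2^L\times2^L$ transition matrix as a Kronecker power, inverts the $2\times2$ factor, and uses the rule that inverses pass through Kronecker products. One can instead invert one site at a time (Lovett and Zhang, 2015; De et al., 2016), or verify that

$$\prod_{s=1}^{L}\frac{I(X_s=\mu_s)-p}{1-2p}$$

has mean $\mathbf{Q}(\mu)$ when $\mathbf{X}\sim A(\mathbf{Q},p)$, where $I$ denotes an indicator. Each version first solves the problem for one site and then lifts the solution to $L$ sites. Section 3.1 has neither stage. It constructs no inverse, and the only functions in it are the densities of the model. For a reader who takes the Kronecker rule as known, that proof also fits in a few lines, so the gain over it lies in what must be known or constructed rather than in printed length. The extra construction does supply an explicit estimator, which identifiability does not require.

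Polynomials also appear in work on the number of samples needed to estimate $\mathbf{Q}$ (De et al., 2017; Polyanskiy et al., 2017). There they are generating functions for the number of ones in a sequence, and the effect of mutation on them has to be computed. Our polynomial is the density (1) itself, and none of its coefficients is calculated apart from the constant term.

The proof carries over to sites with $m\geq2$ possible letters, provided that a mutating site moves to one of the other $m-1$ letters uniformly at random. In (1) the factor $q^{D}$ becomes $\{q/(m-1)\}^{D}$, so the density is still a polynomial in $q$. After two rounds a site has its ancestral letter with probability $(1-p)(1-r)+pr/(m-1)$, and by symmetry the other letters are equally likely. Thus (2) becomes

$$q=p+\Big(1-\frac{mp}{m-1}\Big)r.$$

These rates fill an interval of positive length unless $p=(m-1)/m$, so $\mathbf{Q}$ is identifiable for every other fixed $p\in[0,1]$.

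## References

- Bourke, P. D. (1982). Randomized response multivariate designs for categorical data. *Communications in Statistics - Theory and Methods*, 11:2889–2901.
- Chen, S.-C. and Lindsay, B. G. (2006). Building mixture trees from binary sequence data. *Biometrika*, 93:843–860. Proposition numbers refer to the manuscript version.
- Cook, J. R. and Stefanski, L. A. (1994). Simulation-extrapolation estimation in parametric measurement error models. *Journal of the American Statistical Association*, 89:1314–1328.
- De, A., O'Donnell, R., and Servedio, R. (2017). Sharp bounds for population recovery. arXiv:1703.01474.
- De, A., Saks, M., and Tang, S. (2016). Noisy population recovery in polynomial time. *57th IEEE Symposium on Foundations of Computer Science*, pages 675–684.
- Küchenhoff, H., Mwalili, S. M., and Lesaffre, E. (2006). A general method for dealing with misclassification in regression: The misclassification SIMEX. *Biometrics*, 62:85–96.
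- Lovett, S. and Zhang, J. (2015). Improved noisy population recovery, and reverse Bonami–Beckner inequality for sparse functions. *47th ACM Symposium on Theory of Computing*, pages 137–142.
- O'Donnell, R. (2014). *Analysis of Boolean functions*. Cambridge University Press.
- Polyanskiy, Y., Suresh, A. T., and Wu, Y. (2017). Sample complexity of population recovery. arXiv:1702.05574.
- Settimi, R. and Smith, J. Q. (2000). Geometry, moments and conditional independence trees with hidden variables. *The Annals of Statistics*, 28:1179–1205.
- Temme, K., Bravyi, S., and Gambetta, J. M. (2017). Error mitigation for short-depth quantum circuits. *Physical Review Letters*, 119:180509.
- Vinterbo, S. A. (2018). A simple algorithm for estimating distribution parameters from $n$-dimensional randomized binary responses. *Information Security, ISC 2018*. arXiv:1803.03981.
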